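# NECESSARY CONDITIONS FOR FULLY COUPLED BILEVEL OPTIMAL CONTROL PROBLEMS WITH A CALM, STATE CONSTRAINED LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a minimum principle for bilevel optimal control problems whose lower level depends on the whole trajectory and control of the leader and has terminal and pure state constraints. The control sets are compact, the data are continuous and continuously differentiable in the states, and the lower level dynamics grow at most linearly. We assume calmness of the lower level at the reference strategy only, and a first order version of partial calmness. The two controls then minimize, jointly and globally, a Hamiltonian containing an average of minimized lower level Hamiltonians. No convexity and no continuity of the value function are required. If every relaxed lower level solution has at most one multiplier, the normal form of the principle in turn implies first order partial calmness. This extends a theorem of Palagachev and Gerdts, in which the lower level depends on the final state of the leader alone. For pricing problems with a submodular on-off follower, a sufficiently wide price range and no terminal or state constraints, both calmness assumptions are proved to hold at every global solution.

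*2020 Mathematics Subject Classification.* 49K15, 49K40, 91A65.

*Key words and phrases.* Bilevel optimal control, value function, state constraints, minimum principle, partial calmness.

## 1. Introduction

We study two nested optimal control problems on a fixed interval $[0,T]$. The leader has state $y$ and control $v$. The follower has state $x$ and control $u$, and regards the functions $y(\cdot)$ and $v(\cdot)$ as given. The upper level problem is the following.

**Problem 1.1** (ULP)**.**
$$
\begin{array}{ll}
\textit{Minimize} & \Phi(x(T),y(T))\\
\textit{subject to} & \dot y(t)=F(t,x(t),y(t),u(t),v(t)),\quad v(t)\in V\quad a.e.,\qquad y(0)=y_0,\\
& (x,u)\in\mathcal S(y,v).
\end{array}
$$

Here $\mathcal S(y,v)$ is the set of global solutions of the lower level problem.

**Problem 1.2** (LLP$(y,v)$)**.**
$$
\begin{array}{ll}
\textit{Minimize} & \varphi(x(T),y(T))\\
\textit{subject to} & \dot x(t)=f(t,x(t),y(t),u(t),v(t)),\quad u(t)\in U\quad a.e.,\qquad x(0)=x_0,\\
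& g(t,x(t),y(t))\le 0\quad\textit{in }[0,T],\\
& \psi(x(T),y(T))=0.
\end{array}
$$

Controls are measurable. The functions $x,y,g,\psi$ take values in $\mathbb R^{n_x},\mathbb R^{n_y},\mathbb R^{n_g},\mathbb R^{n_\psi}$, and $g$ or $\psi$ may be absent.

The value function approach to such problems goes back to Ye [16, 17], and partial calmness to Ye and Zhu [18]; see [10] for a survey. Palagachev and Gerdts [11, Theorems 2.2 and 3.3] treat the case in which $g$ is absent and the leader enters the lower level only through the vector $y(T)$ in $\psi$. They assume partial calmness, convex control and velocity sets, a rank condition on $\nabla_y\psi$, and bounded normal multipliers for all nearby parameters. They leave lower level state constraints open. State constraints at the upper level, with a finite dimensional lower level, are considered in [2].

The leader's control is a parameter of the lower level in Ye [17]. The same is true in Pereira and Khalil [13], who treat a particular state constrained sweeping model. Both papers use the generalized gradient of a Lipschitz value function on $L^2$, and obtain a stationarity condition for the leader's control.

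Global conditions are known in Warga's theory of adverse controls [15, Chapter X], which Palladino [12] developed further for nonsmooth data. Two ideas used below come from there: a measure on the opponent's optimal responses serves as a multiplier, and the opponent may react instantly to a variation. The opponent's trajectory is unconstrained in that theory. When $g$ and $\psi$ are absent, our necessary conditions should be regarded as a version of Warga's.

Our main result, Theorem 3.3, improves [11, Theorem 3.3] in four respects.

- It covers Problem 1.2, with state constraints and with coupling through dynamics, cost and constraints.
- The minimum condition remains global in $(u,v)$ although $v$ now acts on the follower. The data need only be continuous in the controls.
- Convexity, rank and neighborhood assumptions are replaced by calmness of the single problem LLP$(\hat y,\hat v)$. The value function may be infinite arbitrarily close to $(\hat y,\hat v)$.
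- Partial calmness is weakened to a first order property. When the lower level multipliers are unique, this property is also necessary for the normal form of the conclusion.

Partial calmness is restrictive, compare [9], and we do not remove it in general. In Section 4 we prove it for a class of nonconvex pricing problems.

Let $\mathcal V(y,v)$ be the infimum in LLP$(y,v)$, with $\inf\emptyset=+\infty$. Our standing assumptions are:

- $(A_1)$ $U$ and $V$ are nonempty compact metric spaces.
- $(A_2)$ $\Phi,\varphi,\psi,g,f,F$ are continuous and have partial derivatives with respect to $(x,y)$ that are continuous in all arguments.
- $(A_3)$ For each $R>0$ there is $C_R$ such that $\|f(t,x,y,u,v)\|\le C_R(1+\|x\|)$ whenever $\|y\|\le R$.

We write $z=(x,y)$, $\omega=(u,v)$, $G=(f,F)$, and abbreviate $\varphi(z(T))$, $\Phi(z(T))$ by $\varphi(z)$, $\Phi(z)$. The constraints of LLP read $\mathcal C(z)\in\mathcal K$, where
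$$
\mathcal C(z):=\big(\psi(z(T)),\,g(\cdot,z(\cdot))\big)\in\mathcal Y:=\mathbb R^{n_\psi}\times C([0,T],\mathbb R^{n_g}),\qquad
\mathcal K:=\{(c_\psi,c_g)\mid c_\psi=0,\ c_g\le0\}.
$$
The space $\mathcal Y$ carries the maximum norm and its dual the weak\* topology. The polar cone $\mathcal K^\circ$ consists of the pairs $m=(\sigma,\eta)$ with $\sigma\in\mathbb R^{n_\psi}$ and $\eta$ a vector of nonnegative measures. With $B:=\{m\in\mathcal K^\circ\mid\|m\|\le1\}$ we have $\operatorname{dist}(c,\mathcal K)=\max_{m\in B}\langle m,c\rangle$. The Lagrangian is $L_m(z):=\varphi(z)+\langle m,\mathcal C(z)\rangle$.

Fix a continuous $\hat y$ and a control $\hat v$ such that $\hat{\mathcal V}:=\mathcal V(\hat y,\hat v)$ is finite. Let $\mathcal R$ be the set of *relaxed controls*, i.e. measurable maps $w$ from $[0,T]$ to the probability measures on $U$. Inserting $w$ in $f$ or its derivatives means integrating with respect to $w(t)$. We denote by $x_w$ the follower's trajectory for $w$ and $(\hat y,\hat v)$, and put $z_w:=(x_w,\hat y)$.

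**Definition 1.3.** LLP$(\hat y,\hat v)$ is *calm* if there is $K\geq 0$ such that
$$
\varphi(z_u)+K\operatorname{dist}(\mathcal C(z_u),\mathcal K)\ge\hat{\mathcal V}\qquad\text{for every control }u.
$$
A nonempty convex compact set $M\subset\mathcal K^\circ$ is *exact* if $\max_{m\in M}L_m(z_u)\ge\hat{\mathcal V}$ for every control $u$.

This is the exact penalty form of Clarke's calmness, see [4, 5]. It says that $KB$ is exact for some $K$, and Proposition 2.5 gives a criterion for it. Smaller exact sets give sharper results. For example, $\{m\}$ is exact whenever $m$ is a saddle point multiplier.

A *relaxed solution* is a $w\in\mathcal R$ with $\mathcal C(z_w)\in\mathcal K$ and $\varphi(z_w)=\hat{\mathcal V}$. For $e=(w,m)\in\mathcal R\times\mathcal K^\circ$, with $m=(\sigma,\eta)$ and derivatives taken along $(z_w,w,\hat v)$, define a costate, a vector measure and a minimized Hamiltonian by
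$$
\lambda_e(t)=\nabla_x\varphi+\nabla_x\psi^\top\sigma+\int_{(t,T]}\nabla_xg^\top d\eta+\int_t^T\nabla_xf^\top\lambda_e\,ds,\tag{1.1}
$$
$$
\zeta_e:=(\nabla_y\varphi+\nabla_y\psi^\top\sigma)\,\delta_T+\nabla_yg^\top\eta+\nabla_yf^\top\lambda_e\,dt,\tag{1.2}
$$
$$
h_e(t,v):=\min_{u\in U}\lambda_e(t)^\top f(t,z_w(t),u,v).\tag{1.3}
$$
We call $m\in\mathcal K^\circ$ a *multiplier* of the relaxed solution $w$ if
$$
\langle m,\mathcal C(z_w)\rangle=0,\qquad \lambda_e(t)^\top f(t,z_w(t),w(t),\hat v(t))=h_e(t,\hat v(t))\quad a.e.\tag{1.4}
$$
Finally, $E_M$ is the set of pairs $(w,m)$ such that $w$ is a relaxed solution and $m\in M$ is a multiplier of $w$.

**Remark 1.4.** Integral costs are included by adding states. A state steered by both players can be made part of $x$, so optimistic open-loop Stackelberg games are covered.

## 2. Sensitivity of the value function

By $(A_3)$, all trajectories of the follower with $\|y-\hat y\|_\infty\le1$ stay in a fixed ball. In this section and the next, all perturbations of $\hat y$ converge to it uniformly. After a cut-off we may therefore assume that the data and their derivatives in $z$ are bounded and uniformly continuous.

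We use the following adjoint identity, a consequence of Fubini's theorem. If $A$ is a bounded measurable matrix function, $\rho$ is a vector measure and $p(t)=\rho((t,T])+\int_t^TA^\top p\,ds$, then
$$
\dot d=Ad+b,\quad d(0)=0\qquad\Longrightarrow\qquad\langle\rho,d\rangle=\int_0^Tp^\top b\,dt.\tag{2.1}
$$
In particular, if $d_y$ is continuous, $\dot d_x=\nabla_xf\,d_x+\nabla_yf\,d_y+b$ and $d_x(0)=0$, then
$$
L_m'(z_w)(d_x,d_y)=\langle\zeta_e,d_y\rangle+\int_0^T\lambda_e^\top b\,dt.\tag{2.2}
$$
For $w'\in\mathcal R$ let $d^{w'}=(d_x,0)$ correspond to $b=f(t,z_w,w',\hat v)-f(t,z_w,w,\hat v)$. By (2.2), an element $m\in\mathcal K^\circ$ is a multiplier of the relaxed solution $w$ if and only if
$$
\varphi'(z_w)d^{w'}+\big\langle m,\mathcal C(z_w)+\mathcal C'(z_w)d^{w'}\big\rangle\ge0\qquad\forall\,w'\in\mathcal R.\tag{2.3}
$$

Two tools are needed before the main result of this section. The first collects classical facts on relaxation, see [6, 15].

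**Theorem 2.1.** *Consider $\dot z=H(t,z,\omega)$ with fixed initial value and with $\omega$ in a compact metric space. Let $H$ be bounded, measurable in $t$, continuous in $\omega$ and uniformly Lipschitz in $z$.*

(a) *The relaxed controls form a convex, weak\* compact, metrizable set in which the ordinary controls are dense. The trajectory depends continuously on the relaxed control in the uniform norm.*

(b) *Let $\omega_0,\dots,\omega_N$ be ordinary controls and let $\alpha$ belong to the unit simplex. Divide $[0,T]$ into $n$ equal intervals, divide each of these into consecutive pieces of relative lengths $\alpha_0,\dots,\alpha_N$, and use $\omega_j$ on the $j$-th pieces. The resulting trajectory is continuous in $\alpha$. As $n\to\infty$, it converges to the trajectory of $\sum_j\alpha_j\delta_{\omega_j}$, uniformly in $t$ and $\alpha$.*

The second tool is a form of the usual separation and fixed point argument. Let $\Delta$ be the unit simplex of $\mathbb R^{n_\psi+1}$.

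**Lemma 2.2.** *Let $Q$ be a nonempty compact metric space and let $\mathcal A\subset C(Q)\times\mathcal Y$ be nonempty and convex. Then at least one of the following holds.*

(i) *There are a measure $\tilde\nu\ge0$ on $Q$ and $m\in\mathcal K^\circ$, not both zero, such that $\int\ell\,d\tilde\nu+\langle m,c\rangle\ge0$ for all $(\ell,c)\in\mathcal A$.*

(ii) *There are $\delta>0$ and $(\ell^i,c^i)\in\mathcal A$, $i=0,\dots,n_\psi$, with $\ell^i\le-\delta$, such that every continuous map $c:\Delta\to\mathcal Y$ with $\sup_a\|c(a)-\sum_ia_ic^i\|\le\delta$ takes a value in $\mathcal K$.*

*Proof.* Let $O$ be the open convex cone of pairs with $\ell<0$ and $c_g<0$ everywhere. Let $D$ be the convex set of components $c_\psi$ of points of $\mathcal A\cap O$.

Suppose $0\in\operatorname{int}D$. Choose $(\ell^i,c^i)\in\mathcal A\cap O$ and $\delta>0$ such that $\ell^i\le-\delta$, $c^i_g\le-\delta$, and the $c^i_\psi$ are the vertices of a simplex containing the ball $\{\|b\|\le\delta\}$. Let $a(b)$ be the barycentric coordinates of $b$. For $c$ as in (ii), the map $b\mapsto b-c_\psi(a(b))$ sends this ball into itself. At a Brouwer fixed point we have $c_\psi=0$ and $c_g\le0$. Thus (ii) holds.

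If $D$ is empty, $\mathcal A$ misses $O$. If $D\ne\emptyset$ and $0\notin\operatorname{int}D$, there is $\xi\ne0$ with $\xi^\top b\ge0$ on $D$, and $\mathcal A$ misses $O\cap\{\xi^\top c_\psi<0\}$. In both cases $\mathcal A$ is disjoint from an open convex cone whose closure contains $\{\ell\le0\}\times\mathcal K$. Separation gives (i). □

We perturb the control on small sets that are spread over $[0,T]$. Variations of this kind are familiar from [8].

**Definition 2.3.** Let $s_k>0$, $s_k\to0$. Measurable sets $S_k\subset[0,T]$ are *diffuse at scale $s_k$* if
$$
\limsup_{k\to\infty}|S_k\cap I|/s_k\le|I|\qquad\text{for every interval }I\subset[0,T].
$$
A sequence $(y_k,v_k)$ is a *diffuse perturbation* at scale $s_k$ if $v_k=\hat v$ outside such sets and $\{(y_k-\hat y)/s_k\}$ is relatively compact in $C([0,T],\mathbb R^{n_y})$.

Let $\chi_k$ be the indicator function of $S_k$. For absolutely continuous functions $d_k$, Gronwall's lemma and the Arzelà–Ascoli theorem give
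$$
d_k(0)=0,\quad\|\dot d_k\|\le C\big(1+\|d_k\|+\chi_k/s_k\big)\quad\Longrightarrow\quad\{d_k\}\text{ is relatively compact in the uniform norm.}\tag{2.4}
$$
The first order change of $\mathcal V$ will be described by
$$
\Lambda_e(y,v):=\langle\zeta_e,y-\hat y\rangle+\int_0^T\big[h_e(t,v(t))-h_e(t,\hat v(t))\big]dt.\tag{2.5}
$$

The next theorem is an analogue of the Gauvin–Dubeau estimates [7]; see also [1, 3]. Those results concern smooth dependence on a parameter. Here $v_k-\hat v$ need not be small pointwise, and the costates may jump.

**Theorem 2.4.** *Let $(A_1)$–$(A_3)$ hold, let $\hat{\mathcal V}$ be finite and let $M$ be exact. Then $E_M$ is nonempty and compact, and $e\mapsto\lambda_e\in L^1$ and $e\mapsto\zeta_e$ (weak\*) are continuous on it. Every diffuse perturbation at scale $s_k$ satisfies*
$$
\liminf_{k\to\infty}\frac1{s_k}\Big[\mathcal V(y_k,v_k)-\hat{\mathcal V}-\min_{e\in E_M}\Lambda_e(y_k,v_k)\Big]\ge0.\tag{2.6}
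$$
*If $e=(w,m)\in E_M$ and $m$ is the only multiplier of $w$ in $\mathcal K^\circ$, then also*
$$
\limsup_{k\to\infty}\frac1{s_k}\Big[\mathcal V(y_k,v_k)-\hat{\mathcal V}-\Lambda_e(y_k,v_k)\Big]\le0.\tag{2.7}
$$

*Proof.* We join the unperturbed and the perturbed problem by a homotopy in which the follower has separate answers to $\hat v$ and to $v_k$. For $\theta\in[0,1]$ and $w,w'\in\mathcal R$, put $y_k^\theta:=\hat y+\theta(y_k-\hat y)$ and consider
$$
\dot x=(1-\theta\chi_k)f(t,x,y_k^\theta,w,\hat v)+\theta\chi_kf(t,x,y_k^\theta,w',v_k),\qquad x(0)=x_0.\tag{2.8}
$$

*Step 1: stability of the adjoint quantities.* Let $\theta_k$ and $w_k'$ be arbitrary, let $w_k\to w$ in $\mathcal R$ and $m_k\to m=(\sigma,\eta)$ in $\mathcal K^\circ$, and put $e=(w,m)$. Let $z_k=(x_k,y_k^{\theta_k})$ be given by (2.8). Define $\lambda_k,\zeta_k,h_k,\Lambda_k$ by (1.1)–(1.3) and (2.5) along $z_k$ with $m_k$, using the derivatives of the right hand side of (2.8) in place of $\nabla_xf$ and $\nabla_yf$.

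Since $|S_k|\to0$, we have $z_k\to z_w$ uniformly, and these derivatives converge weak\* in $L^\infty$ to those along $(z_w,w,\hat v)$. The $\lambda_k$ are bounded in supremum norm and in variation, so they are relatively compact in $L^1$. The measures $\eta_k$ are nonnegative, so the measure term in (1.1) converges at every $t$ that is not an atom of $\eta$. Every $L^1$ limit of the $\lambda_k$ therefore solves (1.1) almost everywhere. By uniqueness, $\lambda_k\to\lambda_e$ in $L^1$, and consequently $\zeta_k\to\zeta_e$ weak\*.

We claim that
$$
\Lambda_k(y_k,v_k)-\Lambda_e(y_k,v_k)=o(s_k).\tag{2.9}
$$
For the first term of (2.5), this follows from the relative compactness of $(y_k-\hat y)/s_k$. The integrand of the second term vanishes outside $S_k$, and $|h_k-h_e|\le C\|\lambda_k(t)-\lambda_e(t)\|+o(1)$ uniformly. Divide $[0,T]$ into $n$ equal intervals $I$. Then
$$
\frac1{s_k}\int_{S_k}\|\lambda_k-\lambda_e\|\,dt\le\sum_I\frac{|S_k\cap I|}{s_k}\Big(\frac nT\int_I\|\lambda_k-\lambda_e\|\,dt+\operatorname{Var}_I(\lambda_k-\lambda_e)\Big).
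$$
The upper limit of the right hand side is at most $C/n$, with $C$ independent of $n$. This proves (2.9).

Taking $S_k=\emptyset$ and $y_k=\hat y$ gives the continuity assertions. The minimum condition in (1.4) is equivalent to equality of the integrals of its two sides, and this equality passes to the limit. Hence $E_M$ is closed in the compact set $\mathcal R\times M$.

*Step 2: a smooth penalty.* Choose $K>1$ with $M\subset(K-1)B$. By exactness and Theorem 2.1(a), every $w\in\mathcal R$ satisfies
$$
\hat{\mathcal V}\le\max_{m\in M}L_m(z_w)\le\varphi(z_w)+(K-1)\operatorname{dist}(\mathcal C(z_w),\mathcal K).\tag{2.10}
$$
Let $\{c_i\}_{i\ge1}$ be dense in the unit ball of $\mathcal Y$, and put $q(m):=K^{-2}\sum_i2^{-i}\langle m,c_i\rangle^2$. On $KB$ this function is continuous and strictly convex, with values in $[0,1]$. Assuming $s_k<1$, define
$$
\varepsilon_k:=\sqrt{s_k},\qquad M_k:=(1-\varepsilon_k)M+\varepsilon_kKB,\qquad P_k(c):=\max_{m\in M_k}\big[\langle m,c\rangle-s_k^2q(m)\big].
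$$
The function $P_k$ is $K$-Lipschitz and nonpositive on $\mathcal K$. The maximizer $m_k(c)$ is unique, and hence continuous in $c$ by compactness. Moreover,
$$
\langle m_k(c),c'-c\rangle\le P_k(c')-P_k(c)\le\langle m_k(c'),c'-c\rangle .
$$
Thus the chain rule holds along differentiable curves, with $P_k'(c)=m_k(c)$.

For $z=(x,y_k^\theta)$ given by (2.8), set
$$
J_k(\theta,w,w'):=\varphi(z)+P_k(\mathcal C(z)),\qquad W_k(\theta):=\min_{w,w'\in\mathcal R}J_k(\theta,w,w').
$$
The minimum is attained by Theorem 2.1(a), applied with the control set $U\times U$. Both functions are Lipschitz in $\theta$ with constant $O(s_k)$. Inserting $w=w'=u$ for feasible controls $u$ gives
$$
W_k(0)\le\hat{\mathcal V},\qquad W_k(1)\le\mathcal V(y_k,v_k).
$$
From (2.10) we obtain
$$
J_k(0,w,w')\ge(1-\varepsilon_k)\hat{\mathcal V}+\varepsilon_k\big[\varphi(z_w)+K\operatorname{dist}(\mathcal C(z_w),\mathcal K)\big]-s_k^2\ge\hat{\mathcal V}-s_k^2.\tag{2.11}
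$$

*Step 3: the lower estimate.* There is $\theta_k\in(0,1)$ at which $W_k$ is differentiable and
$$
W_k'(\theta_k)\le W_k(1)-W_k(0)\le\mathcal V(y_k,v_k)-\hat{\mathcal V}+s_k^2.\tag{2.12}
$$
Let $(w_k,w_k')$ attain $W_k(\theta_k)$, with trajectory $z_k$. Put $m_k:=m_k(\mathcal C(z_k))$ and use the notation of Step 1.

Differentiate $J_k$ along convex variations of $w_k$ and of $w_k'$, and apply (2.1). Since $0<\theta_k<1$, this gives
$$
\begin{aligned}
\lambda_k^\top f(t,z_k,w_k,\hat v)&=h_k(t,\hat v(t))&&a.e.\text{ in }[0,T],\\
\lambda_k^\top f(t,z_k,w_k',v_k)&=h_k(t,v_k(t))&&a.e.\text{ in }S_k.
\end{aligned}\tag{2.13}
$$
The function $J_k(\cdot,w_k,w_k')-W_k$ has a minimum at $\theta_k$. Hence (2.1) and (2.13) yield
$$
W_k'(\theta_k)=\langle\zeta_k,y_k-\hat y\rangle+\int_{S_k}\lambda_k^\top\big[f(t,z_k,w_k',v_k)-f(t,z_k,w_k,\hat v)\big]dt=\Lambda_k(y_k,v_k).\tag{2.14}
$$

Every subsequence has a further subsequence along which $w_k\to w$ and $m_k\to m\in M$. We show that $e=(w,m)\in E_M$. We have $W_k(\theta_k)=\hat{\mathcal V}+O(s_k)$, and so $J_k(0,w_k,w_k')\le\hat{\mathcal V}+O(s_k)$. Insert this in (2.11), divide by $\varepsilon_k$ and pass to the limit:
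$$
\varphi(z_w)+K\operatorname{dist}(\mathcal C(z_w),\mathcal K)\le\hat{\mathcal V}.
$$
Comparison with (2.10) shows that $w$ is a relaxed solution. Next, $W_k(\theta_k)=L_{m_k}(z_k)+O(s_k^2)$ gives $L_m(z_w)=\hat{\mathcal V}$, that is, $\langle m,\mathcal C(z_w)\rangle=0$. Integrating the first line of (2.13) and passing to the limit gives the minimum condition. Thus $e\in E_M$. In particular, the trivial perturbation shows that $E_M\neq\emptyset$.

By (2.9), (2.12) and (2.14), along the subsequence,
$$
\mathcal V(y_k,v_k)-\hat{\mathcal V}\ge\Lambda_e(y_k,v_k)+o(s_k).
$$
This proves (2.6).

*Step 4: the upper estimate.* Let $e=(w,m)$ be as in the last assertion. Let $u_k(t)$ be a measurable minimizer in the definition of $h_e(t,v_k(t))$. Let $w_k$ equal $\delta_{u_k}$ on $S_k$ and $w$ elsewhere, and let $x_k$ be its trajectory for the parameter $(y_k,v_k)$. Put $z_k=(x_k,y_k)$. By (2.4), it suffices to consider subsequences along which $(z_k-z_w)/s_k$ converges uniformly to some $d$. We have
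$$
\dot x_k-\dot x_w=\nabla_zf\,(z_k-z_w)+\chi_k\big[f(t,z_w,u_k,v_k)-f(t,z_w,w,\hat v)\big]+r_k,\qquad\|r_k\|_{L^1}=o(s_k).
$$
By (1.4) and (2.2), $\Lambda_e(y_k,v_k)/s_k\to\kappa:=L_m'(z_w)d$.

Fix $\varepsilon>0$. With $\varphi',\mathcal C,\mathcal C'$ evaluated at $z_w$, apply Lemma 2.2, for a one point space $Q$, to the convex set
$$
\mathcal A=\Big\{\Big(\varphi'(d+\beta d^{w'})-\kappa-\varepsilon,\ \ \mathcal C'd+\beta(\mathcal C+\mathcal C'd^{w'})\Big)\ \Big|\ \beta\ge0,\ w'\in\mathcal R\Big\}.
$$
Suppose (i) holds with $(\lambda_0,m')\ne0$. Letting $\beta\to\infty$ gives
$$
\lambda_0\varphi'd^{w'}+\langle m',\mathcal C+\mathcal C'd^{w'}\rangle\ge0\qquad\forall\,w'\in\mathcal R.
$$
Adding (2.3) shows that $(m+m')/(1+\lambda_0)$ is a multiplier of $w$. By uniqueness $m'=\lambda_0m$, so $\lambda_0>0$. The choice $\beta=0$ now gives $-\lambda_0\varepsilon\ge0$, a contradiction.

Thus (ii) holds, with points $(\ell^i,c^i)$ generated by pairs $(\beta_i,w^i)$. For $a\in\Delta$ and large $k$, consider the relaxed control
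$$
w_k+s_k\sum_ia_i\beta_i(w^i-w_k)
$$
with parameter $(y_k,v_k)$. It is a convex combination of $w_k$ and the $w^i$. Approximate these finitely many controls by ordinary ones and apply Theorem 2.1(b), with total error at most $s_k^2$. We obtain ordinary controls whose trajectories $z_k^a=(x_k^a,y_k)$ are continuous in $a$ and satisfy, uniformly in $a$,
$$
z_k^a=z_w+s_k\Big(d+\sum_ia_i\beta_id^{w^i}\Big)+o(s_k).
$$
Consequently
$$
\frac1{s_k}\Big[\mathcal C(z_k^a)-\Big(1-s_k\sum_ia_i\beta_i\Big)\mathcal C(z_w)\Big]\longrightarrow\sum_ia_ic^i
$$
uniformly. By (ii), for large $k$ the left hand side lies in $\mathcal K$ for some $a$. Since $\mathcal K$ is a convex cone, $\mathcal C(z_k^a)\in\mathcal K$ for this $a$. Hence
$$
\mathcal V(y_k,v_k)\le\varphi(z_k^a)\le\hat{\mathcal V}+s_k(\kappa+\varepsilon)+o(s_k).
$$
As $\varepsilon$ was arbitrary, (2.7) follows. □

The classical principle that normality implies calmness takes the following form here. It involves only the parameter $(\hat y,\hat v)$.

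**Proposition 2.5.** *Let $(A_1)$–$(A_3)$ hold and let $\hat{\mathcal V}$ be finite. Suppose that no $w\in\mathcal R$ with $\mathcal C(z_w)\in\mathcal K$ and $\varphi(z_w)\le\hat{\mathcal V}$ has an abnormal multiplier, i.e. a nonzero $m\in\mathcal K^\circ$ satisfying (2.3) without the term in $\varphi$. Then LLP$(\hat y,\hat v)$ is calm.*

*Proof.* Otherwise there are controls $u_k$ with $\varphi(z_{u_k})+kr_k<\hat{\mathcal V}$, where $r_k:=\operatorname{dist}(\mathcal C(z_{u_k}),\mathcal K)$. Then $0<r_k\to0$, and we may assume $u_k\to w$ with $w$ as in the statement.

Apply Lemma 2.2 to $\{(-1,\mathcal C(z_w)+\mathcal C'(z_w)d^{w'})\mid w'\in\mathcal R\}$. Alternative (i) would give an abnormal multiplier, so (ii) holds, with some $\delta$ and controls $w^i$. Put $s_k=2r_k/\delta$ and approximate $(1-s_k)\delta_{u_k}+s_k\sum_ia_iw^i$ as in Step 4. The solutions of the variational equations along $u_k$ converge uniformly to those along $w$. We therefore obtain ordinary trajectories, continuous in $a$, with
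$$
z_k^a=z_{u_k}+s_k\sum_ia_id^{w^i}+o(s_k).
$$
Let $\bar c_k:=(0,\min\{g(\cdot,z_{u_k}),0\})$, which is a point of $\mathcal K$ nearest to $\mathcal C(z_{u_k})$. Then $[\mathcal C(z_k^a)-(1-s_k)\bar c_k]/s_k$ is within $\delta/2+o(1)$ of $\sum_ia_ic^i$. Hence some $z_k^a$ is feasible, and $\hat{\mathcal V}\le\varphi(z_{u_k})+O(r_k)$. This is a contradiction for large $k$. □

## 3. Single level transformation

By the definition of $\mathcal V$, ULP is equivalent to the following problem.

**Problem 3.1** (SLOCP)**.** *Minimize $\Phi(z)$ subject to*
$$
\dot z=G(t,z,\omega),\quad\omega(t)\in U\times V\quad a.e.,\qquad z(0)=(x_0,y_0),\qquad\mathcal C(z)\in\mathcal K,\tag{3.1}
$$
$$
\varphi(z)-\mathcal V(y,v)\le0.\tag{3.2}
$$

A process $(z,\omega)$ is *admissible* if it satisfies (3.1), and *feasible* if it also satisfies (3.2).

**Definition 3.2.** Let $(\hat z,\hat\omega)$ be feasible, let $\mu\ge0$, and put
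$$
\Pi(z,\omega):=\Phi(z)-\Phi(\hat z)+\mu\big(\varphi(z)-\mathcal V(y,v)\big).
$$
SLOCP is *partially calm* at $(\hat z,\hat\omega)$ with modulus $\mu$ if $\Pi\ge0$ for all admissible processes. It is *first order partially calm* there with modulus $\mu$ if
$$
\liminf_{k\to\infty}\Pi(z_k,\omega_k)/s_k\ge0
$$
whenever the $(z_k,\omega_k)$ are admissible and $\omega_k=\hat\omega$ outside sets that are diffuse at scale $s_k$.

The first notion is the one used in the proof of [11, Theorem 3.3]. It implies the second, even if it is required only for processes with $\|z-\hat z\|_\infty+|\{\omega\ne\hat\omega\}|$ small. For finite dimensional programs, a first order weakening of partial calmness appears in [19].

**Theorem 3.3.** *Let $(A_1)$–$(A_3)$ hold, let $(\hat z,\hat\omega)$ be feasible and let $\mu\ge0$. Suppose that LLP$(\hat y,\hat v)$ is calm, and let $M$ be any exact set.*

(a) *Let SLOCP be first order partially calm at $(\hat z,\hat\omega)$ with modulus $\mu$. Then there are $\lambda_0\in\{0,1\}$ and $(\xi,\vartheta)\in\mathcal K^\circ$, not all zero, a probability measure $\nu$ on $E_M$, and a function $p=(p_x,p_y)$ of bounded variation such that, for $t\in[0,T)$,*
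$$
p_x(t)=\lambda_0\nabla_x(\Phi+\mu\varphi)+\nabla_x\psi^\top\xi+\int_{(t,T]}\nabla_xg^\top d\vartheta+\int_t^T\big(\nabla_xf^\top p_x+\nabla_xF^\top p_y\big)ds,\tag{3.3}
$$
$$
\begin{aligned}
p_y(t)={}&\lambda_0\nabla_y(\Phi+\mu\varphi)+\nabla_y\psi^\top\xi+\int_{(t,T]}\nabla_yg^\top d\vartheta+\int_t^T\big(\nabla_yf^\top p_x+\nabla_yF^\top p_y\big)ds\\
&-\lambda_0\mu\int_{E_M}\zeta_e((t,T])\,d\nu(e),
\end{aligned}\tag{3.4}
$$
$$
\int_{[0,T]}g(s,\hat z(s))^\top d\vartheta(s)=0,\tag{3.5}
$$
$$
\mathcal H(t,\hat u(t),\hat v(t))=\min_{(u,v)\in U\times V}\mathcal H(t,u,v)\qquad a.e.\tag{3.6}
$$
*Here the displayed derivatives are taken along $(\hat z,\hat\omega)$, and*
$$
\mathcal H(t,u,v):=p(t)^\top G(t,\hat z(t),u,v)-\lambda_0\mu\int_{E_M}h_e(t,v)\,d\nu(e).
$$

(b) *For a control $\omega$ let $d^\omega$ solve*
$$
\dot d=\nabla_zG(t,\hat z,\hat\omega)\,d+G(t,\hat z,\omega)-G(t,\hat z,\hat\omega),\qquad d(0)=0,
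$$
*and let $\mathcal D$ be the convex hull of all $d^\omega$. Suppose that $0$ is interior to $\{\nabla\psi\,d(T)\mid d\in\mathcal D\}$, and that some $d\in\mathcal D$ satisfies $\nabla\psi\,d(T)=0$ and $g+\nabla_zg\,d<0$ on $[0,T]$. Then $\lambda_0=1$ in* (a)*.*

(c) *Conversely, suppose that every relaxed solution of LLP$(\hat y,\hat v)$ has at most one multiplier. If the conclusion of* (a) *holds with $\lambda_0=1$, then SLOCP is first order partially calm at $(\hat z,\hat\omega)$ with modulus $\mu$.*

*Proof.* The functions $\lambda_e(t)$ and $\zeta_e((t,T])$ are uniformly bounded and right continuous in $t$, and their averages over $[t,t+1/n]$ are continuous in $(t,e)$. Hence they are jointly measurable, and the integrals over $E_M$ are well defined.

Put $\Theta:=\Phi+\mu\varphi$. Since $\varphi(\hat z)=\hat{\mathcal V}$,
$$
\Pi(z,\omega)=\Theta(z)-\Theta(\hat z)-\mu\big(\mathcal V(y,v)-\hat{\mathcal V}\big).\tag{3.7}
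$$
For a control $\omega=(u,v)$ define $\ell^\omega\in C(E_M)$ and $c^\omega\in\mathcal Y$ by
$$
\ell^\omega(e):=\Theta'(\hat z)d^\omega-\mu\Lambda_e(\hat y+d_y^\omega,v),\qquad c^\omega:=\mathcal C(\hat z)+\mathcal C'(\hat z)d^\omega .
$$
Given $\lambda_0$, $\nu$ and $\bar m=(\xi,\vartheta)\in\mathcal K^\circ$, let $p$ solve (3.3)–(3.4). By (2.1),
$$
\lambda_0\int\ell^\omega d\nu+\langle\bar m,c^\omega\rangle=\langle\bar m,\mathcal C(\hat z)\rangle+\int_0^T\big[\mathcal H(t,\omega(t))-\mathcal H(t,\hat\omega(t))\big]dt .
$$
It follows that (3.5)–(3.6) are equivalent to
$$
\lambda_0\int\ell^\omega d\nu+\langle\bar m,c^\omega\rangle\ge0\qquad\text{for every control }\omega.\tag{3.8}
$$
Indeed, (3.5)–(3.6) clearly imply (3.8). Conversely, $\omega=\hat\omega$ gives (3.5). For (3.6), replace $\hat\omega$ on an arbitrary measurable set by a point of a countable dense subset of $U\times V$, and use the continuity of $\mathcal H(t,\cdot)$.

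(a) Apply Lemma 2.2 with $Q=E_M$ to the convex hull of the pairs $(\ell^\omega,c^\omega)$. After scaling, alternative (i) is (3.8) with $\tilde\nu=\lambda_0\nu$, where $\nu$ is arbitrary if $\tilde\nu=0$. It remains to exclude (ii).

Suppose (ii) holds. Then there are controls $\omega^j=(u^j,v^j)$, $j=1,\dots,N$, and convex weights $\gamma_j(a)$, linear in $a\in\Delta$, such that
$$
\sum_ia_i(\ell^i,c^i)=\sum_j\gamma_j(a)(\ell^{\omega^j},c^{\omega^j}).
$$
Let $s_k=1/k$. Apply the construction of Theorem 2.1(b), with $n_k\ge k$ intervals, to $\hat\omega,\omega^1,\dots,\omega^N$ and the weights $1-s_k,s_k\gamma_1(a),\dots,s_k\gamma_N(a)$. Denote the resulting process by $(z_k^a,\omega_k^a)$. For $n_k$ large enough we have, uniformly in $a$ and $e$,
$$
z_k^a=\hat z+s_k\sum_j\gamma_j(a)d^{\omega^j}+o(s_k),\tag{3.9}
$$
$$
\int_0^T\big[h_e(t,v_k^a)-h_e(t,\hat v)\big]dt=s_k\sum_j\gamma_j(a)\int_0^T\big[h_e(t,v^j)-h_e(t,\hat v)\big]dt+o(s_k).\tag{3.10}
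$$
Formula (3.9) holds for the relaxed trajectory, which we approximate within $s_k^2$. For (3.10), fix $k$ and let the number of intervals tend to infinity. The indicator function of the $j$-th pieces then converges weak\* to $s_k\gamma_j(a)$, uniformly in $a$. The functions $h_e(\cdot,v^j)-h_e(\cdot,\hat v)$, $e\in E_M$, form a compact subset of $L^1$ by Theorem 2.4. So this error, too, can be made smaller than $s_k^2$.

By (3.9), the continuous maps $a\mapsto[\mathcal C(z_k^a)-(1-s_k)\mathcal C(\hat z)]/s_k$ converge uniformly to $a\mapsto\sum_ia_ic^i$. By (ii), for large $k$ there is $a^k\in\Delta$ whose process $(z_k,\omega_k)$ satisfies $\mathcal C(z_k)\in\mathcal K$ and is thus admissible.

The set $S_k$ on which $\hat\omega$ was replaced satisfies $|S_k\cap I|\le s_k(|I|+2T/n_k)$. Together with (3.9), this shows that $(y_k,v_k)$ is a diffuse perturbation. From (3.7), (2.6), (3.9) and (3.10) we get
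$$
\begin{aligned}
\Pi(z_k,\omega_k)&\le\max_{e\in E_M}\big[\Theta(z_k)-\Theta(\hat z)-\mu\Lambda_e(y_k,v_k)\big]+o(s_k)\\
&=s_k\max_{e\in E_M}\sum_ia_i^k\ell^i(e)+o(s_k)\le-\delta s_k+o(s_k).
\end{aligned}
$$
This contradicts first order partial calmness.

(b) If $\lambda_0=0$, then (3.8) gives $\langle\bar m,\mathcal C(\hat z)+\mathcal C'(\hat z)d\rangle\ge0$ for all $d\in\mathcal D$. The strictly feasible direction forces $\vartheta=0$, and the interiority condition then forces $\xi=0$. This contradicts nontriviality.

(c) Let $(z_k,\omega_k)$ and $s_k$ be as in Definition 3.2. By (2.4), $(y_k,v_k)$ is a diffuse perturbation. Linearization as in Step 4 above gives $z_k-\hat z=d^{\omega_k}+o(s_k)$. Hence
$$
\langle\bar m,c^{\omega_k}\rangle=\langle\bar m,\mathcal C(z_k)\rangle+o(s_k)\le o(s_k),
$$
and (3.8) with $\lambda_0=1$ yields
$$
\Theta(z_k)-\Theta(\hat z)\ge\mu\int\Lambda_e(y_k,v_k)\,d\nu(e)+o(s_k).
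$$
By (3.7),
$$
\frac{\Pi(z_k,\omega_k)}{s_k}\ge-\mu\int R_k\,d\nu+o(1),\qquad R_k(e):=\frac{\mathcal V(y_k,v_k)-\hat{\mathcal V}-\Lambda_e(y_k,v_k)}{s_k}.
$$
The $R_k$ are uniformly bounded above, because admissibility gives $\mathcal V(y_k,v_k)\le\varphi(z_k)=\hat{\mathcal V}+O(s_k)$. By (2.7), $\limsup_kR_k(e)\le0$ for every $e$. Fatou's lemma completes the proof. □

**Remark 3.4** (The setting of [11])**.** Let $g$ be absent, $f=f(x,u)$, $F=F(x,y,v)$ and $\varphi=\varphi(x)$. Then $\mathcal V$ depends on $y(T)$ only. Assume, as in [11], that it is Lipschitz near $\hat y(T)$ and that $\nabla_y\psi$ has full row rank.

The lower level is then calm. Indeed, the reachable set is bounded. For reachable $x$ with $\|\psi(x,\hat y(T))\|$ small, the implicit function theorem gives $y$ with $\psi(x,y)=0$ and $\|y-\hat y(T)\|\le C\|\psi(x,\hat y(T))\|$. Thus
$$
\varphi(x)\ge\mathcal V(y)\ge\hat{\mathcal V}-C'\|\psi(x,\hat y(T))\|.
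$$
For the remaining reachable $x$, the required inequality follows from the boundedness of $\varphi$.

Now $h_e$ does not depend on $v$, and $\zeta_e=\nabla_y\psi(z_w(T))^\top\sigma\,\delta_T$. So (3.3)–(3.6) become [11, (3.8)–(3.13)], with the subgradient replaced by a convex combination of at most $n_y+1$ vectors $\nabla_y\psi^\top\sigma$, as in [11, (2.1)]. Constancy of the Hamiltonian follows as usual for autonomous systems. The form with $\partial\mathcal V(\hat y(T))$ itself is obtained by the same proof with $Q=\partial\mathcal V(\hat y(T))$, for which the analogue of (2.6) follows from Lebourg's mean value theorem.

The normality criterion of [11] is recovered as well. If $\lambda_0=0$, then $p^\top\nabla_\omega G\,(\omega-\hat\omega)\ge0$ on the convex set $U\times V$. By (2.1), this expression has integral zero along the interior direction assumed in [11]. Hence $p^\top\nabla_\omega G=0$. Full row rank of $\nabla_\omega G$ and $\nabla_y\psi$ gives $p=0$ and $\xi=0$, a contradiction.

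**Remark 3.5.** As for minimax problems [18], partial calmness is automatic when the leader is affected only by the follower's cost. Let $F$ be independent of $(x,u)$, and let $\Phi=\Phi_0(\varphi(x,y),y)$ with $\Phi_0$ $\mu$-Lipschitz in its first argument. Suppose LLP has a solution whenever it is feasible. Replacing $(x,u)$ in an admissible process by such a solution shows that $\Pi\ge0$ at every global solution of ULP. This covers fixed time evasion problems in which the pursuer must respect state constraints that move with the evader.

**Remark 3.6.** The inner minimization (1.3) cannot be replaced by evaluation at the follower's optimal controls. Let $T=1$ and $U=V=[-1,1]$. Let the follower minimize $\int uv\,dt$ and the leader $\int(-\frac34v^2-uv)\,dt$. Then $\mathcal V=-\int|v|\,dt$, the control $\hat v=0$ is optimal, and partial calmness holds for $\mu\ge1$. Here
$$
\mathcal H=-\tfrac34v^2+(\mu-1)uv+\mu|v| .
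$$
Freezing the follower's controls would replace $\mu|v|$ by a term linear in $v$. The resulting function is strictly concave in $v$ and has no minimum at $0$.

The example also shows that (3.6) is stronger than stationarity in $v$. The feasible process $(u,v)\equiv(-1,1)$ minimizes $\mathcal H$ in $u$ and is stationary in $v$ on $V$. It is excluded by (3.6), since $\mathcal H=\frac14$ there and $\mathcal H=0$ at $v=0$.

## 4. Application to a pricing problem

Let $U=\{0,1\}$, and let $g$ and $\psi$ be absent. Besides $v$, the leader chooses a price $\pi(t)\in[\pi_-,\pi_+]$, which does not enter $f$ or $F$. The costs of the follower and of the leader are
$$
\varphi(z(T))+\int_0^T\pi u\,dt\qquad\text{and}\qquad\Phi(z(T))+\int_0^Tl(t,z,u,v,\pi)\,dt .
$$
The data, including $l$, satisfy $(A_1)$–$(A_3)$, and $l$ is Lipschitz in $\pi$ with constant $L_0$.

Identify $u$ with the set $S=\{u=1\}$. For fixed $(y,v)$ write $J(S)$ for the resulting value of $\varphi$. For every $(y,v)$ belonging to an admissible process we assume:

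- $(P_1)$ $J(S\cup S')+J(S\cap S')\le J(S)+J(S')$ for all $S,S'$.
- $(P_2)$ $\pi_-|A|\le J(S)-J(S\cup A)\le\pi_+|A|$ whenever $A\cap S=\emptyset$.

Submodularity $(P_1)$ describes increasing returns, such as learning or habit formation. It holds, for instance, if $f=A(t,y,v)x+b(t,y,v)u$, where $b$ and the off-diagonal entries of $A$ are nonnegative, and $\varphi$ is $C^2$ in $x$ with all second derivatives in $x$ nonpositive. Condition $(P_2)$ says that the price range covers the follower's marginal valuations.

### 4.1. Reformulated single stage problem

**Theorem 4.1.** *In the setting of this section, under $(P_1)$ and $(P_2)$, SLOCP is partially calm with modulus $2L_0$ at every global solution. Hence every global solution satisfies (3.3)–(3.6), for the problem written in Mayer form, with $\lambda_0=1$ and $\mu=2L_0$.*

*Proof.* Take an admissible process with set $S$ and price $\pi$. Put $J_\pi(S'):=J(S')+\int_{S'}\pi\,dt$ and $\varepsilon:=J_\pi(S)-\inf J_\pi$. We construct a price $\pi'$ with $\|\pi'-\pi\|_{L^1}\le2\varepsilon$ for which $S$ is optimal. The construction is a continuous version of Shapley's marginal vector [14].

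For $A\subset S^c:=[0,T]\setminus S$ let
$$
\Gamma(A):=\sup_{A'\subset A}\big[J_\pi(S)-J_\pi(S\cup A')\big],\qquad\Gamma_A(t):=\Gamma(A\cap[0,t]).
$$
The function $\Gamma$ is nondecreasing, with $\Gamma(\emptyset)=0$ and $\Gamma\le\varepsilon$. By $(P_1)$,
$$
\Gamma(A_1)+\Gamma(A_2)\le\Gamma(A_1\cup A_2)+\Gamma(A_1\cap A_2).\tag{4.1}
$$
By $(P_2)$, $0\le\Gamma_A(t')-\Gamma_A(t)\le C|A\cap(t,t']|$ for $t<t'$. So $\Gamma_A$ is Lipschitz, and its derivative vanishes almost everywhere outside $A$. Apply (4.1) to $A\cap[0,t']$ and $S^c\cap[0,t]$, and use monotonicity:
$$
\Gamma_A(t')-\Gamma_A(t)\le\Gamma_{S^c}(t')-\Gamma_{S^c}(t).
$$
Therefore $r:=\dot\Gamma_{S^c}\ge0$ satisfies
$$
\int_{S^c}r\,dt\le\varepsilon,\qquad J_\pi(S)-J_\pi(S\cup A)\le\Gamma(A)\le\int_Ar\,dt .\tag{4.2}
$$

Set $\pi':=\min\{\pi+r,\pi_+\}$ on $S^c$. For $A\subset S^c$ let $A':=\{t\in A\mid\pi+r\le\pi_+\}$. Whatever the values of $\pi'$ on $S$, condition $(P_2)$ and then (4.2) give
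$$
J_{\pi'}(S\cup A)\ge J_{\pi'}(S\cup A')\ge J_{\pi'}(S).
$$
Now apply the same construction to the function $S'\mapsto J([0,T]\setminus S')$, the set $S^c$, the price $-\pi$ and the range $[-\pi_+,-\pi_-]$. It defines $\pi'$ on $S$, with $\int_S|\pi'-\pi|\,dt\le\varepsilon$, such that no subset of $S$ is better than $S$. For arbitrary $S'$, $(P_1)$ gives
$$
J_{\pi'}(S')\ge J_{\pi'}(S\cup S')+J_{\pi'}(S\cap S')-J_{\pi'}(S)\ge J_{\pi'}(S).
$$

Replacing $\pi$ by $\pi'$ leaves $x$ and $y$ unchanged, makes the process feasible, and raises the leader's cost by at most $2L_0\varepsilon$. Global optimality now gives $\Pi\ge0$ for $\mu=2L_0$. Since $\mathcal Y=\{0\}$, the lower level is calm and nontriviality in Theorem 3.3(a) means $\lambda_0=1$. □

### 4.2. An explicit example

Let $T=1$, $\dot x=u$, $x(0)=0$ and $\pi(t)\in[0,1]$. The follower minimizes $\int_0^1\pi u\,dt-\frac12x(1)^2$, and the leader maximizes the discounted revenue $\int_0^1e^{-t}\pi u\,dt$. Conditions $(P_1)$ and $(P_2)$ hold.

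We claim that $\hat\pi(t)=1-t$, $\hat u\equiv1$ is a global solution. Identify relaxed controls with functions $w:[0,1]\to[0,1]$. If $\int w\,dt=a$, then $\int\hat\pi w\,dt\ge a^2/2$, with equality only for the indicator function of $[1-a,1]$. So the relaxed solutions are exactly the indicator functions of $[\tau,1]$, $0\le\tau\le1$, and $\hat u$ is one of them.

For any feasible process, the follower does not gain by switching off on $[0,t]$. Therefore
$$
\int_0^t\pi u\,ds\le x(1)x(t)-\tfrac12x(t)^2\le t-\tfrac12t^2=\int_0^t\hat\pi\hat u\,ds .
$$
Since $e^{-t}$ is positive and decreasing, integration by parts proves the claim.

Thus $E_M$ can be identified with the interval of starting times $\tau$, and
$$
\mathcal H(t,u,\pi)=-e^{-t}\pi u+\mu(\pi-1)u-\mu\int_{[0,1]}\min\{0,\pi-1+\tau\}\,d\nu(\tau).
$$
By (3.6), the one-sided derivatives with respect to $\pi$ at $(u,\pi)=(1,1-t)$ give
$$
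\mu\,\nu((t,1])\le e^{-t}\le\mu\,\nu([t,1])\qquad a.e.
$$
For every modulus $\mu$ for which the principle holds, this determines the measure:
$$
\mu\nu=(\mu-1)\delta_0+e^{-\tau}d\tau+e^{-1}\delta_1 .
$$
Its support is the whole continuum of lower level solutions. The finite convex combinations that suffice in [11] are therefore not enough for Problem 1.1.

Replacing the lower level by its minimum principle also fails here. That substitute problem is solved by $\pi\equiv1$, $u\equiv1$, although at this price the follower strictly prefers $u\equiv0$.

## 5. Conclusions and Outlook

Under calmness of one lower level problem and first order partial calmness, the value function approach gives a global minimum principle for fully coupled problems with lower level state constraints. The value function enters through the explicit quantities $\zeta_e$ and $h_e$. These remain meaningful when $\mathcal V$ is not Lipschitz, a case raised in [11, Remark 3.4], provided the lower level is calm. With unique lower level multipliers and the controllability condition of Theorem 3.3(b), the principle is equivalent to first order partial calmness.

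We have not treated free final times or mixed control-state constraints. We also leave open a converse for nonunique multipliers, where Theorem 3.3 gives one necessary condition for each exact set.
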